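# Pan-Private Quantiles in Bounded Space: Nearly Tight $\log^{2/3}|\mathcal X|$ Error for Worst-Case Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming algorithm is pan-private if it remains differentially private when an intruder reads its memory once. We determine the rank error of pan-private quantile estimation up to factors polylogarithmic in the stream length $n$, the key length $L=\log|\mathcal X|$, $1/\delta$ and the inverse failure probability. Streams are insertion-only, of known length, and fixed in advance in worst-case order. Privacy protects one item, and $\epsilon\le1$.

Up to these factors, our $(\epsilon,\delta)$-pan-private algorithm uses $L/\alpha$ bits and continually releases all quantiles with rank error $\alpha n+L^{2/3}/\epsilon$. Conversely, if $\delta\le c/n$ for a small constant $c$, every pan-private algorithm for the median has rank error $\Omega(\min\{n,L^{2/3}/\epsilon\})$, even with unlimited memory. The dependence on the universe is therefore $\log^{2/3}|\mathcal X|$, whereas it is about $\log^*|\mathcal X|$ when only the output is protected. Under pure pan-privacy we show that it is $\log|\mathcal X|$, up to the same kind of factors.

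## 1 Introduction

Quantiles are among the most common summaries of ordered data. Given $n$ items from an ordered universe $\mathcal X$ and a target rank $r$, the task is to return a value whose rank is close to $r$. Quantile sketches do this in one pass, with rank error $\alpha n$ and memory roughly proportional to $1/\alpha$.

Alabi, Ben-Eliezer and Chaturvedi [2] gave the first differentially private quantile algorithms with sublinear space. Their bounds depend on $\log|\mathcal X|$, and they asked whether this could be reduced towards $\log^*|\mathcal X|$. Kaplan and Stemmer [22] showed that it can under approximate differential privacy.

Both works protect the output and leave the memory unprotected. The first keeps a sketch of raw stream items, including the minimum and the maximum. The second buffers a block of raw items. A break-in or a subpoena reveals these items exactly.

*Pan-privacy* [17] removes this risk by requiring the memory to be private as well. It is also the model of Mir, Muthukrishnan, Nikolov and Wright [24], one of the two papers to which [2] traces its question. To our knowledge, the best quantile sketch with a private memory is the noisy dyadic sketch of Zhao et al. [28], whose error again grows as $\log|\mathcal X|$. This leaves a wide gap.

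> *How accurately can one track the quantiles of a stream if no secret may be kept in memory, and how much space does that accuracy require?*

### 1.1 Our Contributions

Write $L=\log_2|\mathcal X|$ and $\lambda=\lceil\log_2(2nL/(\beta\delta))\rceil$, where $\beta$ is the failure probability. Throughout, $\epsilon\le1$, the length $n$ is known, and the stream is arbitrary but fixed in advance. Privacy protects one item against one unannounced intrusion.

1. We give an $(\epsilon,\delta)$-pan-private algorithm that uses $O(\lambda^4L/\alpha)$ bits and answers all quantile queries at all times with rank error $O(\alpha n+\lambda^5L^{2/3}/\epsilon)$, with probability $1-\beta$ (Theorem 4.4). For $|\mathcal X|\ge\alpha^{-2}$, this space is within a factor $O(\lambda^4)$ of the non-private lower bound for error $\alpha n$.

2. We prove that, for $\delta\le c/n$, every $(\epsilon,\delta)$-pan-private algorithm has rank error $\Omega(\min\{n,L^{2/3}/\epsilon\})$ (Theorem 5.3 and Corollary 5.4). This holds for a single median query and with unlimited memory.

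3. For pure pan-privacy we obtain error $O(\alpha n+\lambda^5L/\epsilon)$ in the same space, with $\delta$ omitted from $\lambda$ (Theorem 4.5). This matches the standard packing bound up to the factor $\lambda^5$.

For example, let $\epsilon$ and $\beta$ be constant, $n=L^2$ and $\delta=n^{-2}$. The optimal pan-private error is then $\log^{2/3+o(1)}|\mathcal X|$. Our upper bounds concern the dependence on the universe. They improve on dyadic sketches only when $L$ exceeds a fixed power of $\lambda$, and we do not claim a practical gain for short keys.

The exponent $2/3$ has the same origin in both bounds. Cut each key into $L/w$ digits of $w$ bits. Our algorithm learns a popular digit from a few items, and losing these items costs about $L/w$ in rank. It records the first unknown digit of each item under noise, which costs about $\sqrt{Lw}$. In the lower bound, each of the $L/w$ digits can reveal only $O(1/w^2)$ information about whether the stream is rising or falling. Both calculations balance at $w=L^{1/3}$.

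## 2 Related Work

### 2.1 Quantile Sketches

The standard comparison-based sketches are those of Greenwald and Khanna [19] and of Karnin, Lang and Liberty [23]. Over a finite universe, Gupta, Singhal and Wu [20] refined the q-digest [25] to $O(1/\alpha)$ words. They also record the lower bound of $\Omega(\alpha^{-1}\log(\alpha|\mathcal X|))$ bits. We borrow their *eager* insertion rule, which charges an item to the first non-full vertex on its path. We also use Count-Min [13] and CountSketch [10].

### 2.2 Differential Privacy

*Dependence on the universe:* When the memory is trusted, a private median reduces to finding an interior point of the data. Under approximate privacy, the cost is nearly linear in $\log^*|\mathcal X|$ [5, 7, 21, 12]. Aamand et al. [1] settle the sequentially interactive local model when the protocol chooses the order of the users. Epasto, Lyu and Manurangsi [18] prove space lower bounds for quantiles under user-level privacy, where users repeatedly change their values.

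*Pan-privacy:* Mir et al. [24] introduced noisy sketches to this model and gave its first single-intrusion lower bounds. The dyadic CountSketch of Zhao et al. [28] is initialized with noise, so any one snapshot of it is private. It has error $\alpha n+\tilde O(L/\epsilon)$ and uses $\tilde O(L^{3/2}/\alpha)$ counters, with hidden factors that do not depend on $n$. We use the pan-private counter of Dwork, Naor, Pitassi and Rothblum [16]. Our lower bound treats one update as a private channel from the item to the state, an idea that underlies [3, 11]; see also [4]. The hybrid argument of [11] adds up statistical distances. We need squared distances to add up, which requires a different argument.

*Other ideas we use:* Release probabilities that grow exponentially with a count come from private partition selection [14]. Heavy paths [26] were used for private counting on a fixed tree in [6]; our tree grows during the stream. Hard instances whose items leave a hidden string at different digits appear in [7]. That scale-invariant offsets make comparison hard is the phenomenon behind the discrepancy of the greater-than function [27].

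## 3 Preliminaries and Notation

We take $\alpha,\beta,\epsilon,\delta\in(0,1]$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.1 Pan-Privacy

Random variables $U,V$ are *$(\epsilon,\delta)$-close* if $\mathbb P[U\in S]\le e^\epsilon\,\mathbb P[V\in S]+\delta$ for all events $S$, and symmetrically. Two streams are *neighbors* if they differ in one position.

**Definition 3.1** (Pan-privacy [17, 16]). An online algorithm computes its state $S_t$ from $t$, $S_{t-1}$, the item $x_t$ and fresh coins. Its output at time $t$ is computed from $S_t$. Any randomness it retains is part of its state, and its space is the size of its state. It is *$(\epsilon,\delta)$-pan-private* if, for every $t$, its *views* on neighboring streams are $(\epsilon,\delta)$-close. The view consists of $S_t$ and all outputs, past and future.

We use post-processing, basic adaptive composition and group privacy [15]. Group privacy says that changing $g\le1/\epsilon$ items gives $(1,eg\delta)$-close views.

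The discrete Laplace and Gaussian distributions of scale $\nu$ give an integer $z$ probability proportional to $e^{-|z|/\nu}$ and $e^{-z^2/2\nu^2}$, respectively. The latter has variance at most $\nu^2$. A vector of independent discrete Gaussians is $(\epsilon,\delta)$-close to its shift by an integer vector $d$ if $\nu\ge C\|d\|_2\sqrt{\log(2/\delta)}/\epsilon$ [9, 8].

### 3.2 Quantile Approximation

We take $\mathcal X=\{0,1\}^L$ in lexicographic order. A smaller universe can be embedded as an initial segment, with answers rounded down to its maximum. We write $a\preceq y$ if $a$ is a prefix of $y$. We write $a\lhd y$ if $a$ is smaller than the prefix of $y$ of length $|a|$.

**Definition 3.2.** Let $\rho_t(y)=|\{s\le t:x_s<y\}|$ and $\rho^+_t(y)=|\{s\le t:x_s\le y\}|$. The *rank error* of $y$ for target $r$ at time $t$ is the distance from $r$ to $[\rho_t(y),\rho_t^+(y)]$. The median is the target $r=\lceil n/2\rceil$ at time $n$. An *interior point* is any $y$ with $\min_sx_s\le y\le\max_sx_s$.

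### 3.3 Pan-Private Counting

The counter of [16] receives integer vectors $a_1,\dots,a_n$. Let $h=\lceil\log_2n\rceil$. The counter uses independent noise vectors $Z_0$ and $Z_J$, one for each dyadic interval $J\subseteq[1,2^h]$. Each $Z_J$ is drawn when $J$ begins and erased after it ends. The state at time $t$ consists of $Z_0+\sum_{s\le t}a_s$ and the $h+1$ vectors $Z_J$ with $t\in J$. The output $Y_t$ is the sum of these $h+2$ vectors.

**Lemma 3.3.** Consider two executions of the counter whose inputs differ only at step $i$.

1. Suppose all inputs have $\ell_1$ norm at most $\mu$ and the noise is Laplace of scale $2\mu(h+1)/\epsilon$. Then the views are $(\epsilon,0)$-close. The inputs may be functions of earlier outputs, provided both executions use the same functions at steps other than $i$.
2. Suppose the inputs are fixed vectors of $\ell_2$ norm at most $\mu$ and the noise is Gaussian of scale $2C\mu\sqrt{(h+1)\log(2/\delta)}/\epsilon$. Then the views are $(\epsilon,\delta)$-close.

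*Proof.* Let the intrusion be at time $t$, and suppose $a_i$ increases by $d$. If $t<i$, subtract $d$ from $Z_J$ for each $J$ in the minimal dyadic partition of $[i,2^h]$. If $t\ge i$, subtract $d$ from $Z_0$ and add $d$ to $Z_J$ for each $J$ in the minimal dyadic partition of $[1,i-1]$. In both cases the view is unchanged, and at most $h+1$ noise vectors move. This proves (2).

For (1), fix a value of the view. It determines the inputs of both executions, and hence $d$. The shift above is a bijection between the noise values that produce this view in the two executions. It changes their probabilities by a factor of at most $e^\epsilon$. ∎

## 4 Pan-Private Algorithms

Our algorithm grows a public trie of popular prefixes and records each item only up to $w$ bits beyond that trie. We may assume $\epsilon\ge1/n$, since the error bounds are trivial otherwise. There are two difficulties.

*Learning a long digit from few items:* The trie must grow by $w$ bits after a number of items that is only polylogarithmic in $w$. Decoding the digit from a small noisy table would need a number polynomial in $w$. We instead let an item write its digit into memory in the clear. It does so with a probability small enough that earlier items with the same digit provide cover.

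*Adding up counts in a growing trie:* If each item updates all its ancestors, the noise in a rank is about $L$. If it updates only one vertex, a rank is a sum of too many noisy counts. We use counters on segments of paths. Each item updates $O(\lambda^2)$ of them and each query reads $O(\lambda L)$.

*Outline:* Lemmas 4.1 and 4.2 resolve these two difficulties. Lemma 4.3 analyzes the resulting rank estimates, and Theorem 4.4 gives the final guarantee.

### 4.1 $\mathtt{Gate}$: Publishing Popular Vertices

Fix a forest of depth at most $L$ and arbitrary degree. The input at step $t$ is a root-to-leaf path $\pi_t$. The output is a set $O_t\supseteq O_{t-1}$ of *open* vertices, with $O_0=\emptyset$. Step $t$ *votes* for the first vertex $v_t$ of $\pi_t$ outside $O_{t-1}$, if there is one.

> **Algorithm 1: $\mathtt{Gate}$, with integer threshold $\tau$**
>
> Set $\kappa=\lambda+10$, $\Delta=\lfloor\tau/(\kappa+4)\rfloor$, $\gamma=\epsilon/8$ and $M=\lceil12n/\Delta\rceil$. Independently draw pairwise independent hash functions $g_1,\dots,g_\kappa$ from vertices to $[M]$. Start a Laplace counter on $\mathbb Z^{\kappa\times M}$ with $\mu=\kappa$ and privacy parameter $\epsilon/2$. Set $H=\emptyset$. At step $t$:
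>
> 1. Feed the counter the indicator of the cells $(k,g_k(v_t))$, $k\in[\kappa]$. If there is no vote, feed it zero and skip line 3.
> 2. Define $\hat c_t(v)=\min_kY_t[k,g_k(v)]$.
> 3. With probability $p_t=\gamma\min\{1,2^{\hat c_t(v_t)/\Delta-\kappa}\}$, insert $v_t$ into $H$.
> 4. Output $O_t=O_{t-1}\cup\{v\in H:\hat c_t(v)\ge\tau\}$.

The set $H$ is stored in sorted order, so the state does not record when its members were inserted.

**Lemma 4.1.** If $\tau\ge C\lambda^4/\epsilon$, then $\mathtt{Gate}$ is $(\epsilon,\delta)$-pan-private. With probability $1-\beta$, every vertex receives at most $2\tau$ votes, $|O_n|\le2n/\tau$, and $|H|=O(\lambda n/\tau)$.

*Proof.* Fix an index $i$. We define an *ideal* process by making two changes to Algorithm 1.

- Line 4 ignores $H$. It opens every $v$ with $\hat c_t(v)\ge\tau$ that has received a vote at a step other than $i$.
- Line 3 is executed at step $i$ only if $p_i\le2\gamma q$, where $q=1-\prod_{s<i:\,v_s=v_i}(1-p_s)$.

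In the ideal process the coins of line 3 affect nothing except $H$. We show that this process is private and accurate, and then that it almost always agrees with Algorithm 1.

*Step 1: the ideal views are $(\epsilon,0)$-close on inputs that differ at $i$.* Let the intrusion be at time $t$. Let $W$ consist of the hash functions and the view of the counter. The sets $O_s$ and the votes at steps $s\ne i$ are the same functions of the hash functions and counter outputs for both inputs. By Lemma 3.3(1), the two versions of $W$ are $(\epsilon/2,0)$-close.

Condition on $W$, and let $H^\circ$ be the set inserted by the steps $s\le t$ with $s\ne i$. Its law is the same for both inputs, and different vertices belong to it independently. If $i>t$, or if line 3 is skipped at step $i$, then $H=H^\circ$. Otherwise step $i$ raises the probability that $v_i$ is present from some $q'\ge q$ to $q'+(1-q')p_i$, where $p_i\le\min\{\gamma,2\gamma q'\}$. This multiplies the probability of each value of the set by a factor in $[1-\gamma,1+2\gamma]$. The two conditional laws of $H$ are therefore within a factor $(1+2\gamma)/(1-\gamma)\le e^{\epsilon/2}$ of each other.

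*Step 2: the ideal estimates are accurate.* Let $c_t(v)$ be the number of votes for $v$ up to time $t$. The votes depend on the hash functions, so we first bound them by a vector that does not.

Put $\theta=\tau-\Delta$. Let $O_t^*$ be the open set of the deterministic process that opens each vertex at its $\theta$-th vote, so that $|O_n^*|\le n/\theta$. For $v\in O_n^*$, put $\bar c(v)=\tau+\Delta$. For other $v$, let $\bar c(v)$ be the number of input paths on which $v$ is the first vertex outside $O_n^*$. Then $\sum_v\bar c(v)\le3n$.

Let $\mathcal G$ be the event that both of the following hold.

- Every entry of every $Y_t$ has noise of magnitude at most $\Delta/2$.
- Every vertex $v$ on an input path has a row $k$ with $\sum_{v'\ne v:\,g_k(v')=g_k(v)}\bar c(v')\le\Delta/2$.

The noise in an entry is a sum of $h+2$ Laplace variables of scale $O(\lambda^2/\epsilon)$, while $\Delta=\Omega(C\lambda^3/\epsilon)$. By Bernstein's inequality and a union bound, the first condition fails with probability $2^{-\Omega(C\lambda)}$. In a fixed row, the expected sum in the second condition is at most $3n/M\le\Delta/4$. By Markov's inequality and independence of the rows, that condition fails with probability at most $nL2^{-\kappa}$.

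We claim that, on $\mathcal G$, for all $t$ and all $v$ on input paths,
$$c_t(v)\le\bar c(v),\qquad c_t(v)\le\tau+\Delta,\qquad|\hat c_t(v)-c_t(v)|\le\Delta.\tag{1}$$
Suppose this holds before time $t$. A vertex with $\tau+\Delta$ votes at time $t-1$ is already open, which gives the second inequality. Also, each vertex opened before time $t$ had at least $\theta$ votes when it opened.

It follows by induction on $s<t$ that $O_s\subseteq O_s^*$. Indeed, let $v$ open at time $s$. At each of the at least $\theta$ steps $s'\le s$ that voted for $v$, the proper ancestors of $v$ lay in $O_{s'-1}\subseteq O^*_{s'-1}$. So the deterministic process also voted for $v$ at step $s'$, unless it had already opened $v$. Hence $v\in O_s^*$.

A vote at time at most $t$ for a vertex outside $O_n^*$ therefore goes to the first vertex outside $O_n^*$ on its path. Together with the second inequality, this gives the first. The third now follows from $\mathcal G$.

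*Step 3: the two processes agree.* Run both with the same randomness, and assume $\mathcal G$. A vertex that Algorithm 1 opens has at least $\theta\ge2$ votes, so the ideal rule opens it too. The first disagreement must thus be of one of two kinds.

The first kind is an insertion suppressed at step $i$. Suppose that step casts the $k$-th vote for $v_i$. If $k\le\Delta$, then (1) gives $p_i\le2^{2-\kappa}$. If $k>\Delta$, each of the previous $\Delta$ votes for $v_i$ had estimate at least $k-2\Delta\ge\hat c_i(v_i)-3\Delta$, and hence insertion probability at least $p_i/8$. Then
$$q\ge1-e^{-\Delta p_i/8}\ge\min\{1/2,\ \Delta p_i/16\}\ge p_i/(2\gamma),$$
because $p_i\le\gamma$ and $\Delta\ge8/\gamma$. So nothing is suppressed in this case.

The second kind is that the ideal process opens a vertex outside $H$. An opened vertex has at least $\tau-\Delta\ge(\kappa+3)\Delta$ votes. By (1), at least $\Delta$ of them occur at steps $s\ne i$ with $p_s=\gamma$. This kind of disagreement therefore has probability at most $ne^{-\gamma\Delta}$.

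*Step 4: conclusion.* The probability that $\mathcal G$ fails or the processes disagree is at most $\beta\delta/8$. Since $(1+e^\epsilon)/8\le1$, Step 1 implies $(\epsilon,\delta)$-pan-privacy. The bounds on the votes and on $|O_n|$ follow from (1). Finally, except with probability $n2^{2-\kappa}$, no vertex is inserted during its first $\Delta$ votes. In that case $|H|\le n/\Delta$. ∎

### 4.2 Segments of a Growing Trie

Let $T_0\subseteq T_1\subseteq\cdots$ be prefix-closed sets of binary strings of length at most $L$, each of size at most $N=2^{O(\lambda)}$. The *level* of $a\in T_t$ is
$$\ell_t(a)=\lfloor\log_2|\{b\in T_t:a\preceq b\}|\rfloor.$$
A *segment* is a pair $(a,b)$ with $a\preceq b$ such that $|b|-|a|$ is a power of two dividing $|a|$. It is *usable at time $t$* if $b\in T_t$ and either $|b|=|a|+1$ or $\ell_t(a)=\ell_t(b)$. For $y\in\mathcal X$, let $Q_t(y)$ be the set of segments $(a,b)$ that were usable at some time $s\le t$ and satisfy $a\preceq y$ and $b\lhd y$.

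**Lemma 4.2.** The path from the empty string to any $u\in T_t$ splits into $O(\lambda^2)$ segments usable at time $t$. For every $y$, we have $|Q_t(y)|=O(\lambda L)$.

*Proof.* Levels do not increase along the path, so it consists of $O(\log N)$ runs of constant level joined by single edges. The depths in a run form an interval, which splits into $O(\log 2L)$ dyadic intervals. This proves the first claim.

For the second, at most $L$ members of $Q_t(y)$ have length one. Now fix $a$, a length $2^j\ge2$ and a level $\ell$. At most one segment $(a,b)$ of this length is ever usable with level $\ell$. If $(a,b)$ and $(a,b')$ were, at times $s\le s'$, then at time $s'$ both $b$ and $b'$ would have at least $2^\ell$ extensions in $T_{s'}$. This would give $\ell_{s'}(a)>\ell$. There are at most $L/2^j$ choices of $a\preceq y$ and $O(\lambda)$ levels. Summing over $j$ finishes the proof. ∎

### 4.3 $\mathtt{PanQuantile}$: All Quantiles under Continual Observation

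Let $w=\lfloor L^{1/3}\rfloor$. By enlarging $L$ by a factor of at most two, assume that $w$ divides $L$. Put
$$D=L/w,\qquad E=\alpha n+\lambda^5D/\epsilon,\qquad\tau=\lceil CE/D\rceil,$$
$$N=1+\lceil2(w+1)n/\tau\rceil,\qquad M'=\lceil w^2n/E\rceil.$$
Since $w^3\le L$, we have $\sqrt{Lw}\le D$. The algorithm has four components, each with independent randomness and parameters $(\epsilon/4,\delta/4,\beta/4)$.

- The *digit gate* runs on the forest of strings of lengths $w,2w,\dots,L$. The parent of a string is obtained by deleting its last $w$ bits.
- The *bit gate* runs on the forest of all nonempty strings of length at most $L$. Strings of length $1$ modulo $w$ are roots, and the parent of any other string is obtained by deleting its last bit. Its purpose is to keep large counts out of the outer counter, which saves space.
- The *inner counter* is a Laplace counter with $\mu=O(\lambda^2)$ and $N(1+\lfloor\log_2L\rfloor)$ coordinates.
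- The *outer counter* is a Gaussian counter with $R=\lceil C\lambda\rceil$ rows of $wM'$ cells, and $\mu=\sqrt{Rw}$. In row $k$, a string $b$ has a four-wise independent sign $\chi_k(b)$. Its cell is $\mathrm{cell}_k(b)=(|b|\bmod w,\ g'_k(b))$, where $g'_k$ is pairwise independent with range $[M']$. All these functions are drawn independently.

Both gates use the threshold $\tau$. Let $T_t$ consist of the empty string and all prefixes of vertices opened by either gate up to time $t$. We store each node of this trie with its time of entry, and number the nodes by that time, breaking ties lexicographically. A segment $(a,b)$ owns the inner coordinate given by the number of $b$ and the length $|b|-|a|$. If $|T_t|$ ever exceeds $N$, both counters receive zero from then on.

> **Algorithm 2: $\mathtt{PanQuantile}$, on item $x_t$**
>
> 1. Give the digit gate the path to $x_t$. Let $v_t$ be its vote, or $v_t=x_t$ if there is no vote.
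> 2. Give the bit gate the path formed by the $w$ longest prefixes of $v_t$.
> 3. Let $u_t$ be the longest prefix of $v_t$ in $T_{t-1}$. Split the path to $u_t$ into segments usable at time $t-1$, as in Lemma 4.2. Feed their indicator vector to the inner counter.
> 4. Call the prefixes of $v_t$ longer than $u_t$ the *outer keys* of this step. Feed the outer counter the vector with $\chi_k(b)$ in position $(k,\mathrm{cell}_k(b))$, for each outer key $b$ and row $k$.
> 5. Output the trie with its entry times, the outer hash functions, and the outputs $Y^{\rm in}_t$ and $Y^{\rm out}_t$ of the two counters.

Deleting the last $w$ bits of $v_t$ gives a string in $T_{t-1}$. So there are at most $w$ outer keys, and they occupy different cells in each row. The norm bounds $\mu$ of both counters therefore always hold.

Let $\mathrm{Left}(y)=\{y_1\cdots y_{j-1}0:y_j=1\}$. We estimate $\rho_t(y)$ by
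$$\hat\rho_t(y)=\sum_{(a,b)\in Q_t(y)}Y_t^{\rm in}[(a,b)]\ +\ \operatorname*{median}_{k\in[R]}\sum_{b\in\mathrm{Left}(y)}\chi_k(b)\,Y_t^{\rm out}[k,\mathrm{cell}_k(b)].$$

**Lemma 4.3.** Condition on any run of the two gates that satisfies the conclusions of Lemma 4.1. For fixed $t$ and $y$, we have $|\hat\rho_t(y)-\rho_t(y)|=O(E)$ except with probability $\beta/(4n^2L)$.

*Proof.* Each vertex opened by the digit gate adds at most $w$ nodes to the trie, and each vertex opened by the bit gate adds at most one. Hence $|T_n|\le N$. Let $n_t(a,b)$ count the steps up to $t$ that use the segment $(a,b)$, and let $n_t(b)$ count those with outer key $b$. We claim that
$$\sum_{(a,b)\in Q_t(y)}n_t(a,b)+\sum_{b\in\mathrm{Left}(y)}n_t(b)=|\{s\le t:v_s\lhd y\}|.\tag{2}$$
The segments and outer keys of step $s$ partition the bit positions of $v_s$. If $v_s\preceq y$, none of them is counted on the left. Otherwise only the piece containing the first disagreement with $y$ can be counted, and it is counted exactly when $v_s\lhd y$. This proves (2). Three sources of error remain.

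*Truncation.* The right side of (2) differs from $\rho_t(y)$ only through steps with $v_s\preceq y$ and $v_s\ne x_s$. Each such step votes in the digit gate for one of $D$ prefixes of $y$. So there are at most $2\tau D=O(E)$ of them.

*Inner noise.* By Lemma 4.2, this is a sum of $O(\lambda^2L)$ independent Laplace variables of scale $O(\lambda^3/\epsilon)$. By Bernstein's inequality it is $O(\lambda^{4.5}\sqrt L/\epsilon)=O(E)$, except with probability $\beta/(8n^2L)$.

*Outer error.* If $b$ is an outer key at step $s$, then $b$ is not yet open in the bit gate. The bit gate therefore votes for $b$ or for one of its fewer than $w$ proper ancestors. Hence $n_t(b)\le2\tau w$. Each step has at most one outer key of each length modulo $w$, so the sum of $n_t(b)^2$ over any one residue class is at most $2\tau wn$.

In row $k$, collisions contribute
$$\sum_{b\in\mathrm{Left}(y)}\ \sum_{b'\ne b}\chi_k(b)\chi_k(b')\,n_t(b')\,\mathbf 1[\mathrm{cell}_k(b)=\mathrm{cell}_k(b')].$$
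Terms for different unordered pairs $\{b,b'\}$ are orthogonal. The second moment is thus at most
$$2L\cdot2\tau wn/M'\le4D\tau E=O(E^2).$$
The Gaussian scale satisfies $\nu^2=O(\lambda^3w/\epsilon^2)$. By pairwise independence of the signs, the noise in row $k$ has second moment at most $L(h+2)\nu^2=O(\lambda^4D^2/\epsilon^2)=O(E^2)$. Each row therefore has error $O(E)$ with probability at least $3/4$. The rows are independent, so their median has error $O(E)$ except with probability $e^{-\Omega(R)}\le\beta/(8n^2L)$. ∎

**Theorem 4.4.** $\mathtt{PanQuantile}$ is $(\epsilon,\delta)$-pan-private. For every fixed stream of length $n$, with probability $1-\beta$, both of the following hold.

1. For all $1\le r\le t\le n$, its output at time $t$ yields an answer for target $r$ with rank error $O(\alpha n+\lambda^5L^{2/3}/\epsilon)$.
2. Its state always occupies $O(\lambda^4L/\alpha)$ bits.

*Proof.* *Privacy.* Order the components as listed above. No component influences an earlier one. Given the views of the earlier components, the inputs of the next component on two neighboring streams are fixed and differ at only one step. Lemmas 3.3 and 4.1 and basic composition show that the four views are jointly $(\epsilon,\delta)$-close. The trie is a function of the gate outputs, and the outer hash functions are independent of the data.

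*Accuracy.* Let $E^*=O(E)$ be the bound in Lemma 4.3. With probability $1-3\beta/4$, both gates succeed and this bound holds at all times for all strings $a10\cdots0$ in which $a$ is a proper prefix of a stream item. There are at most $nL$ such strings.

To answer target $r$ at time $t$, start with the empty string $a$. While $|a|<L$, let $y=a10\cdots0$. If $|\hat\rho_t(y)-r|\le E^*$, return $y$. Otherwise append $1$ to $a$ if $\hat\rho_t(y)<r$, and append $0$ if not. If the loop ends, return $a$.

Let $x^*$ be the $r$-th smallest of the first $t$ items. Since $x^*\ge y$ exactly when $\rho_t(y)<r$, the search maintains $a\preceq x^*$. In particular it queries only strings covered above. It returns either $x^*$ or a value with rank error at most $2E^*$.

*Space.* Except with probability $\beta/4$, every stored integer has $O(\lambda)$ bits. A counter then takes $O(\lambda^2)$ bits per coordinate. We have $n/\tau=O(D/\alpha)$ and $N=O(L/\alpha)$. Each gate thus has $O(\lambda^2D/\alpha)$ coordinates. The inner counter has $O(\lambda L/\alpha)$ coordinates, and so does the outer counter, because $wM'=O(w^3/\alpha)$.

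The trie takes $O(\lambda N)$ bits. Each set $H$ has $O(\lambda D/\alpha)$ members, each stored as a trie node followed by at most $w$ bits. The hash functions take $O(\lambda(L+\lambda))$ bits. All these terms are $O(\lambda^4L/\alpha)$. ∎

### 4.4 Pure Pan-Privacy

**Theorem 4.5.** Let $\lambda=\lceil\log_2(2nL/\beta)\rceil$. There is an $(\epsilon,0)$-pan-private algorithm that satisfies the two conclusions of Theorem 4.4 with rank error $O(\alpha n+\lambda^5L/\epsilon)$.

*Proof.* Take $w=1$, so that $D=L$, and make three changes.

First, remove $H$ from the digit gate. At time $t$, open every root and every child of a vertex of $O_{t-1}$ whose estimate is at least $\tau$. The open sets are now functions of the hash functions and counter outputs, so Lemma 3.3(1) gives pure privacy. Step 2 of Lemma 4.1 applies once $\mathcal G$ and (1) are extended to the siblings of vertices on input paths. These at most $2nL$ vertices include every vertex tested, since by induction only vertices with votes are opened.

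Second, omit the bit gate. The only possible outer key of a step is its vote, so $n_t(b)\le2\tau$ still holds.

Third, give the outer counter Laplace noise of scale $O(\lambda^2/\epsilon)$. The noise in a row then has second moment $O(\lambda^5L/\epsilon^2)=O(E^2)$. The rest of the analysis is unchanged. ∎

The term $L/\epsilon$ is necessary by the usual packing argument. An interior point of $k$ copies of $z$ must equal $z$. Success probability $2/3$ for all $z$ thus forces $(2/3)e^{-\epsilon k}2^L\le1$. The padding argument of Corollary 5.4 transfers this bound to the median.

## 5 A Lower Bound for Unlimited Memory

We show that a pan-private algorithm cannot tell a short increasing stream from a short decreasing one. Our streams approach a hidden point $z$, from above or from below, one digit at a time. Each item must be recorded before the digit of $z$ that it should be compared with has appeared.

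The natural hybrid argument lets each digit contribute statistical distance $O(1/w)$. That permits only about $w$ digits, and gives a bound of $\sqrt L$. We instead track a quadratic measure of information and show that each digit adds $O(1/w^2)$. The first-order gain is cancelled by information that the algorithm loses in the same step. We begin by choosing the offsets so that this cancellation is possible.

### 5.1 The Offset Distribution

Let $w\ge1$ and $B=4^w$. Draw $j\in\{0,\dots,w-1\}$ with probability $(2j+1)/w^2$, and then draw the *offset* $d$ uniformly from $\{1,\dots,2^{w-j}\}$. For $f:\mathbb Z_B\to\mathbb R$, define
$$Kf(y)=\mathbb E\,\frac{f(y-d)+f(y+d)}2,\qquad Af(y)=\mathbb E\,\frac{f(y-d)-f(y+d)}2,$$
$$\Gamma f=K(f^2)-(Kf)^2.$$
Thus $\Gamma f(y)$ is the variance of $f(y\pm d)$ with a random sign. Norms and averages over $\mathbb Z_B$ use the uniform distribution.

**Lemma 5.1.** Let $\eta=150/w$. For every $f$, we have $\|Af\|_2^2\le\eta^2\,\mathbb E_y\Gamma f(y)$.

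*Proof.* Let $\varphi(\omega)=\mathbb Ee^{i\omega d}$. On the character of frequency $\omega$, the operators $K$ and $A$ have eigenvalues $\operatorname{Re}\varphi$ and $-i\operatorname{Im}\varphi$. Also $\mathbb E_y\Gamma f(y)=\|f\|_2^2-\|Kf\|_2^2$. Since $1-(\operatorname{Re}\varphi)^2\ge1-|\varphi|$, Parseval's identity and symmetry reduce the lemma to
$$(\operatorname{Im}\varphi(\omega))^2\le\eta^2(1-|\varphi(\omega)|)\qquad(0<\omega\le\pi).\tag{3}$$

Let $\varphi_j$ be the characteristic function at $\omega$ conditional on $j$, and let $a_j=2^{w-j}\omega$. We have
$$|\operatorname{Im}\varphi_j|\le\min\{a_j,\pi/a_j\},\qquad1-|\varphi_j|\ge\min\{1,a_j^2\}/40.$$
The first bound follows from $|\sin x|\le|x|$ and the formula for a geometric sum. For the second, write $|\varphi_j|=\prod_{l=0}^{w-j-1}|\cos(2^l\omega/2)|$. If the last angle $a_j/4$ is at most $\pi/2$, use $1-\cos x\ge4x^2/\pi^2$ on $[0,\pi/2]$. Otherwise some angle lies in $(\pi/4,\pi/2]$, and $|\varphi_j|\le1/\sqrt2$.

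Let $q$ be the number of indices with $a_j\ge1$; these are the indices $j<q$. If $q=0$, then
$$|\operatorname{Im}\varphi|\le\frac{a_0}{w^2}\sum_{j\ge0}(2j+1)2^{-j}=\frac{6a_0}{w^2},\qquad1-|\varphi|\ge\frac{a_0^2}{40w^2}.$$
If $q\ge1$, then
$$w^2|\operatorname{Im}\varphi|\le\pi\sum_{j<q}(2j+1)2^{j+1-q}+\sum_{j\ge q}(2j+1)2^{q-j}\le4\pi q+4q+6\le23q,$$
while $1-|\varphi|\ge\sum_{j<q}(2j+1)/(40w^2)=q^2/(40w^2)$. Both cases give (3), because $40\cdot23^2<150^2$. ∎

### 5.2 The Hard Streams

Suppose $2wm\le L$. Split the $n$ stream positions into $m$ consecutive blocks of sizes $n_1,\dots,n_m$, each between $1$ and $1/\epsilon$. Independently draw a uniform sign $\sigma$, uniform digits $y_1,\dots,y_m\in\mathbb Z_B$, and offsets $d_1,\dots,d_m$. Put
$$z_j=y_j-\sigma d_j\bmod B.$$
Every item of block $j$ equals the string $z_1\cdots z_{j-1}\,y_j\,0\cdots0$, where each digit takes $2w$ bits.

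Fix an $(\epsilon,\delta)$-pan-private algorithm, and let $V_j$ be its state after block $j$. We measure what the state and the first $j$ hidden digits reveal about $\sigma$ by
$$\Phi_j=\mathbb E\big[\mathbb E[\sigma\mid z_1,\dots,z_j,V_j]^2\big].$$
Note that $\Phi_0=0$.

**Lemma 5.2.** For every $j\in[m]$, we have $\Phi_j\le\Phi_{j-1}+4e^3\eta^2+4en_j\delta$.

*Proof.* Let $U=(z_1,\dots,z_{j-1},V_j)$, and let $f_U(\zeta)=\mathbb E[\sigma\mid U,z_j=\zeta]$. Set $f_U(\zeta)=0$ where this is undefined, so that $f_U:\mathbb Z_B\to[-1,1]$. Then
$$\Phi_j=\mathbb E[2\sigma f_U(z_j)-f_U(z_j)^2].$$
The offset $d_j$ is independent of $(\sigma,U,y_j)$. Averaging a function of $z_j$ over $d_j$ applies the operator $K+\sigma A$ and evaluates the result at $y_j$. Writing $G=Kf_U(y_j)$, we obtain
$$\Phi_j=\mathbb E[2\sigma G-G^2]+\mathbb E\big[2Af_U(y_j)-\sigma A(f_U^2)(y_j)-\Gamma f_U(y_j)\big].\tag{4}$$

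Consider the first term. The variable $G$ is computed from $(z_1,\dots,z_{j-1},V_{j-1})$, the independent digit $y_j$, and fresh coins. With $\psi=\mathbb E[\sigma\mid z_1,\dots,z_{j-1},V_{j-1}]$, it follows that
$$\mathbb E[2\sigma G-G^2]=\mathbb E[2\psi G-G^2]\le\mathbb E\psi^2=\Phi_{j-1}.$$

For the second term we use privacy. Let $y'$ be a uniform digit independent of everything else, and put $\delta'=en_j\delta$. Condition on $\sigma$ and on all digits and offsets with index below $j$. The earlier blocks are then fixed, and $y_j$ determines block $j$. By group privacy, the laws of $V_j$ for any two values of $y_j$ are $(1,\delta')$-close. Averaging, every function $F$ with values in $[0,1]$ satisfies
$$\mathbb EF(U,y_j)\le e\,\mathbb EF(U,y')+\delta',\qquad\mathbb EF(U,y')\le e\,\mathbb EF(U,y_j)+\delta'.\tag{5}$$

Let $\mathcal E=\mathbb E\,\Gamma f_U(y')$. Squaring is $2$-Lipschitz on $[-1,1]$, so $\Gamma(f_U^2)\le4\Gamma f_U$ pointwise. Lemma 5.1 and Cauchy–Schwarz give
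$$\mathbb E|Af_U(y')|\le\eta\sqrt{\mathcal E},\qquad\mathbb E|A(f_U^2)(y')|\le2\eta\sqrt{\mathcal E}.$$
The functions $|Af_U|$, $|A(f_U^2)|$ and $\Gamma f_U$ take values in $[0,1]$. Apply the first inequality of (5) to the first two, and the second inequality to the third. The second term of (4) is then at most
$$4e\eta\sqrt{\mathcal E}-\mathcal E/e+4\delta'\le4e^3\eta^2+4\delta',$$
where the last step maximizes over $\mathcal E\ge0$. ∎

**Theorem 5.3.** There are absolute constants $c>0$ and $L_0$ with the following property. Let $L\ge L_0$, $\epsilon\le1$, $1\le n\le cL^{2/3}/\epsilon$ and $0\le\delta\le c/n$. No $(\epsilon,\delta)$-pan-private algorithm returns an interior point with probability at least $2/3$ on every monotone stream of length $n$ over $\{0,1\}^L$.

*Proof.* Let $w=\lfloor L^{1/3}\rfloor$ and $m=\min\{n,\lfloor c_1w^2\rfloor\}$, where $c_1=10^{-8}$. Then $2wm\le L$. For large $L_0$ and small $c$ we have $m\le n\le m\lfloor1/\epsilon\rfloor$, so the blocks above exist. By Lemma 5.2,
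$$\Phi_m\le4e^3\cdot150^2c_1+4ec<0.04.$$

Let $z=z_1\cdots z_m0\cdots0$. With probability at least $1-m2^{-w}\ge0.9$, none of the subtractions $y_j-\sigma d_j$ wraps around modulo $B$. In that case, if $\sigma=1$ the stream is nonincreasing and all its items exceed $z$. If $\sigma=-1$ it is nondecreasing and all its items are below $z$.

Suppose an algorithm as in the statement exists. Comparing its answer with $z$ gives a guess $\hat\sigma\in\{\pm1\}$ that equals $\sigma$ with probability at least $0.9\cdot2/3=0.6$. The guess uses only $z$, $V_m$ and fresh coins. Hence $0.2\le\mathbb E[\sigma\hat\sigma]\le\sqrt{\Phi_m}$, a contradiction. ∎

**Corollary 5.4.** Let $L\ge L_0$, $\epsilon\le1$, $k=\min\{n,\lfloor cL^{2/3}/\epsilon\rfloor\}\ge1$ and $\delta\le c/k$. For every $(\epsilon,\delta)$-pan-private median algorithm, there is a stream of length $n$ on which its rank error is at least $k/2-1$ with probability more than $1/3$.

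*Proof.* Suppose not. Given a stream of length $k$, run the median algorithm on it. Then feed it $\lfloor(n-k)/2\rfloor$ copies of $\min\mathcal X$ and $\lceil(n-k)/2\rceil$ copies of $\max\mathcal X$. This padding is post-processing of the state at time $k$.

An answer below all $k$ items has rank error at least $k/2$, and an answer above all of them has rank error at least $k/2-1$. We therefore obtain a pan-private algorithm that finds an interior point with probability at least $2/3$, contradicting Theorem 5.3. ∎

## 6 Conclusion & Future Work

On worst-case streams, approximate pan-privacy makes the rank error of quantiles grow as $\log^{2/3}|\mathcal X|$, and pure pan-privacy makes it grow as $\log|\mathcal X|$. Both statements hold up to a factor $O(\lambda^5)$, for streams long enough that the error is not capped by $n$, and the first assumes $\delta\le c/n$. Both errors are attained under continual observation in nearly the space of a non-private sketch. Several questions remain.

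**Dependence on $n$ and $\delta$:** We have not optimized the powers of $\lambda$. In particular, our bounds do not describe how the error moves from $L^{2/3}$ to $L$ as $\delta$ decreases to $2^{-L}$.

**Concentrated privacy:** $\mathtt{Gate}$ uses $\delta>0$ to learn long digits. We do not know the correct exponent under concentrated differential privacy [8].

**A small secret memory:** Our hard streams become easy to orient if the algorithm may keep one item secret. It would be interesting to know how many secret bits are needed to beat the exponent $2/3$.

## References

[1] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

[2] D. Alabi, O. Ben-Eliezer, A. Chaturvedi. Bounded space differentially private quantiles. arXiv:2201.03380, 2022.

[3] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT 2020.

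[4] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.

[5] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. Theory of Computing, 2016.

[6] G. Bernardini, P. Bille, I. L. Gørtz, T. A. Steiner. Differentially private substring and document counting. PODS 2025.

[7] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[8] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[9] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.

[10] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[11] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

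[12] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[13] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. Journal of Algorithms, 2005.

[14] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs 2022.

[15] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[16] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[17] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS 2010.

[18] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

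[19] M. Greenwald, S. Khanna. Space-efficient online computation of quantile summaries. SIGMOD 2001.

[20] M. Gupta, M. Singhal, H. Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847, 2024.

[21] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. COLT 2020.

[22] H. Kaplan, U. Stemmer. A note on sanitizing streams with differential privacy. arXiv:2111.13762, 2021.

[23] Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. FOCS 2016.

[24] D. Mir, S. Muthukrishnan, A. Nikolov, R. Wright. Pan-private algorithms via statistics on sketches. PODS 2011. See also arXiv:1009.1544.

[25] N. Shrivastava, C. Buragohain, D. Agrawal, S. Suri. Medians and beyond: new aggregation techniques for sensor networks. SenSys 2004.

[26] D. Sleator, R. Tarjan. A data structure for dynamic trees. Journal of Computer and System Sciences, 1983.

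[27] S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. Preprint, 2023.

[28] F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, Y.-X. Wang. Differentially private linear sketches: efficient implementations and applications. arXiv:2205.09873, 2022.
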